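\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Loss}{\mathcal L_T}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE The Exact Cost of Combining Many Forecasts\\[4pt] When the Relevant Ones Change over Time}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textit{Abstract:} We study the real-time combination of $p$ forecasts over $T$ periods when at most $d$ of them matter at any date, their weights are smooth, and the relevant set may change. We find the minimax excess squared forecast error, including its constant. With unrestricted turnover, error variance $\sigma^2$ and second derivatives bounded by $L$, the excess per period is asymptotically
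\[
d\,\bigl(23L^2/15360\bigr)^{1/5}\bigl(2\sigma^2\log p/T\bigr)^{4/5}.
\]
A corresponding formula holds for every integer order of smoothness and every $L_q$ constraint with $2\le q\le\infty$. A polynomial-time scheme attains the bound without knowing $d$, $L$, $q$, $\sigma$ or the correlations among the forecasts. With Gaussian errors and exogenous forecasts, no estimator does better, even with the whole sample in hand. The results hold in probability. They require $p$ to grow at least as a power of $T$, $d\log p=T^{o(1)}$, and light-tailed homoscedastic martingale difference errors. The forecasts must be standardized, and their sample second moments must concentrate around a well-conditioned, approximately sparse matrix.

\section{Introduction}

Since Bates and Granger (1969), one of the main arguments for combining forecasts has been that their relative merits do not stay fixed. With many candidates, the change concerns which forecasts are useful at all. Predictors of stock returns appear to work in short episodes (Farmer, Schmidt and Timmermann, 2023), and the useful predictors of inflation differ across periods (Koop and Korobilis, 2012). A decision maker must therefore find the relevant forecasts repeatedly, using past data only.

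Our starting point is Chen and Maung (2020), who model the combination weights as smooth functions of time and allow more candidates than observations. They identify two difficulties. Every forecast is made at the boundary of the available sample, and the relevant forecasts are unknown. They address the first by reflecting the data and the second by a group SCAD penalty, for which they derive an oracle property. Their theory keeps the relevant set fixed and its weights bounded away from zero in norm, although their equity application reports a predictor that is selected in some periods only. Three questions remain. How accurate can a combined forecast be when the relevant set moves? Which of the two difficulties determines the answer? And can the best accuracy be reached by a feasible scheme?

The closest results either give rates or treat constant coefficients. Klopp and Pensky (2015) obtain minimax rates for sparse varying coefficient models with a fixed support, and Chen and He (2018) develop local inference for high-dimensional time-varying coefficients. Baby and Wang (2019), Raj, Gaillard and Saad (2020) and Wang, Goude and Yao (2026) bound the order of the error in online forecasting under drift. No and Weissman (2014) express minimax filtering regret in white noise as a channel capacity. Exact constants under sparsity are known for the Gaussian sequence model (Donoho and Johnstone, 1994) and for constant coefficients with independent Gaussian regressors (Su and Cand\`es, 2016). We know of no exact constant for a regression whose sparse coefficient vector moves smoothly, either in real time or in hindsight.

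This paper provides one. We assume that $p$ is at least a power of $T$, that $d\log p=T^{o(1)}$, and that the errors are light-tailed homoscedastic martingale differences. The forecasts are standardized, with sample second moments that concentrate around a well-conditioned, approximately sparse matrix. Suppose that the weights have $m$ derivatives, of size $L$ in an $L_q$ sense, and that forecasts enter the relevant set at most $K$ times in total. We show that the minimax cumulative excess squared error is, in probability,
\begin{equation}\label{headline}
(1+o(1))\;2\sigma^2\log p\cdot\min(K,K^*),\qquad
K^*=d\Bigl(\frac{T\kappa_{m,q}^2L^2}{2\sigma^2\log p}\Bigr)^{1/(2m+1)},
\end{equation}
whenever $K\log p$ is of larger order than $dT^{1/(2m+1)}$. This includes $K=\infty$. Here $\kappa_{m,q}$ is the best constant in a Poincar\'e inequality. The lower bound is proved for Gaussian errors and every exogenous design that meets our assumptions.

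The result has several implications. First, the lower bound applies to estimators that see the whole sample, while the upper bound is attained in real time. The boundary problem thus costs nothing to first order. Second, within the class of designs considered, the constant does not depend on the serial dependence of the forecasts or on their correlations. Third, the bound is attained in polynomial time, with no minimum size for the nonzero weights. The scheme selects forecasts on a long window and estimates their weights on a much shorter one. Fourth, (\ref{headline}) locates the turnover at which the usual oracle rate is lost.

Several ingredients have precedents. Least favorable signals just below the detection threshold go back to Donoho and Johnstone (1994), and extremal bumps determine the sup-norm constant of Korostelev (1993). Our threshold is that of Foster and George (1994). Testing a coefficient together with its neighbors is related to Cai and Silverman (2001) and to the graph-based screening of Jin, Zhang and Zhang (2014). The main new step is to decompose the weight paths into spells of relevance and to bound, with the sharp constant, what a backward-looking test can miss in a cluster of correlated spells.

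Section 2 sets out the model. Section 3 gives the assumptions and the lower bound. Section 4 introduces the two-stage scheme, Section 5 describes its computation, and Section 6 shows that it attains the bound. Section 7 concludes. All proofs are in the appendix.

\section{Forecast Combination with a Changing Relevant Set}

Let $X_t\in\mathbb R^p$ be observed at time $t$, and let $\mathcal I_t$ be the information available then, which includes $(y_s,X_s)_{s\le t}$. We consider
\begin{equation}\label{model}
y_{t+1}=X_t^\top\beta(t/T)+\varepsilon_{t+1},\qquad t=1,\dots,T.
\end{equation}
The first $p_0\ge0$ regressors may be relevant at all dates, where $p_0$ is fixed. The others are the candidates. A leading example takes an intercept and the consensus forecast as the first two regressors, and the deviations of individual forecasts from the consensus as candidates. The optimal combination is then a sparse and changing departure from equal weights, in the spirit of Diebold and Shin (2019).

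Fix an integer $m\ge1$, a number $q\in[2,\infty]$ and constants $L>0$ and $C_0\ge2$. Each $\beta_j$ is assumed to have an absolutely continuous derivative of order $m-1$. A \emph{spell} of candidate $j$ is a connected component of
\[
\bigl\{\tau\in[0,1]:\ (\beta_j(\tau),\beta_j'(\tau),\dots,\beta_j^{(m-1)}(\tau))\ne0\bigr\}.
\]
It is one uninterrupted episode in which that forecast is relevant. For integers $d\ge1$ and $1\le K\le\infty$, let $\Theta$ be the set of paths $\beta$ such that
\begin{enumerate}
\item[(i)] at every $\tau$, at most $d$ of the weights $\beta_j(\tau)$, $j>p_0$, are nonzero;
\item[(ii)] $\sum_{j>p_0}\|\beta_j^{(m)}\|_{L_q}^q\le dL^q$, which for $q=\infty$ means $\max_{j>p_0}\|\beta_j^{(m)}\|_{L_\infty}\le L$;
\item[(iii)] the candidates have at most $K$ spells in total;
\item[(iv)] $\sup_\tau|\beta_j(\tau)|\le C_0$ for all $j$, and $\|\beta_j^{(m)}\|_{L_2}\le C_0$ for $j\le p_0$.
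\end{enumerate}
The numbers $p$, $d$ and $K$ may depend on $T$. Bounded second derivatives, as in Chen and Maung (2020), correspond to $m=2$ and $q=\infty$.

We reserve $T_0=\lceil T/\log T\rceil$ observations for training and measure performance by
\[
\Loss=\sum_{t=T_0+1}^T\bigl(\hat y_{t+1}-X_t^\top\beta(t/T)\bigr)^2 .
\]
A scheme operates in \emph{real time} if $\hat y_{t+1}$ is $\mathcal I_t$-measurable. With martingale difference errors, each summand is then the conditional mean squared forecast error in excess of that of the true weights. Thus $\Loss/T$ is the realized counterpart of the excess integrated error studied by Chen and Maung (2020).

Define
\[
\kappa_{m,q}=\sup\bigl\{\|\psi\|_{L_2[0,1]}:\ \|\psi^{(m)}\|_{L_q[0,1]}\le1,\ \psi^{(i)}(0)=\psi^{(i)}(1)=0\text{ for }0\le i<m\bigr\},
\]
and write
\[
\alpha=\frac1{2m+1},\qquad \lambda=2\sigma^2\log p,\qquad K^*=d\Bigl(\frac{T\kappa_{m,q}^2L^2}{\lambda}\Bigr)^{\alpha},\qquad \bar K=\min(K,K^*).
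\]

\section{Asymptotic Lower Bound}

Let $\|\cdot\|_\infty$ denote the largest absolute row sum of a matrix. We use the following conditions.

\medskip
\noindent\textbf{Assumption A.1 (Sample moments):} There are nonrandom positive definite matrices $M(\tau)$, $\tau\in[0,1]$, such that with probability approaching one, for all $j,k$ and all intervals $I\subset\{1,\dots,T\}$,
\[
\Bigl|\sum_{t\in I}\{X_{tj}X_{tk}-M_{jk}(t/T)\}\Bigr|\le(\log p)^{C_0}|I|^{1/2}.
\]

\noindent\textbf{Assumption A.2 (Correlations):} $M_{jj}(\tau)=1$ for $j>p_0$. For a fixed $\varrho\in(0,1)$ and all $\tau,\tau'$,
\[
\max_j\sum_k|M_{jk}(\tau)|^\varrho\le C_0,\qquad\|M(\tau)^{-1}\|_\infty\le C_0,\qquad\|M(\tau)-M(\tau')\|_\infty\le C_0|\tau-\tau'|.
\]

\noindent\textbf{Assumption A.3 (Forecast errors):} $E(\varepsilon_{t+1}|\mathcal I_t)=0$, $E(\varepsilon_{t+1}^2|\mathcal I_t)=\sigma^2$ for a fixed $\sigma>0$, and $E(e^{|\varepsilon_{t+1}|/C_0}|\mathcal I_t)\le C_0$.

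\medskip
\noindent\textbf{Assumption A.4 (Dimensions):} $p\ge T^{1/C_0}$ and $d\log p=T^{o(1)}$.
\medskip

Assumption A.1 allows serial dependence, local stationarity and feedback from past outcomes to current forecasts. Under A.4, it holds with a large enough $C_0$ for geometrically mixing processes with uniformly sub-Gaussian coordinates and $EX_{tj}X_{tk}=M_{jk}(t/T)+O(T^{-1/2})$ uniformly. This follows from the Bernstein inequality of Merlev\`ede, Peligrad and Rio (2011) and a union bound.

Assumption A.2 uses the sparsity class of Bickel and Levina (2008). It permits substantial correlations in an unknown pattern, such as $M_{jk}=e^{-|j-k|}$ after an unknown reordering. A pervasive common component has to be removed first. For instance, if each forecast is a common term plus an idiosyncratic term satisfying A.2, then the deviations from the consensus have the idiosyncratic second moments up to $O(1/p)$. Assumption A.1 tolerates this discrepancy when $p\ge T^{1/2}$. Assumption A.4 covers every polynomial growth rate of $p$ and lets $d$ diverge slowly.

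\begin{theorem}\label{lower}
Suppose that A.1, A.2 and A.4 hold, that the law of $\{X_t\}$ does not depend on $\beta$, and that the errors are i.i.d.\ $N(0,\sigma^2)$ and independent of $\{X_t\}$. Let the $\hat y_{t+1}$ be arbitrary functions of the whole sample. Then for every $\epsilon>0$,
\[
\sup_{\beta\in\Theta}P_\beta\bigl\{\Loss\ge(1-\epsilon)\lambda\bar K\bigr\}\to1 .
\]
\end{theorem}

Call $T\int\beta_j^2$, taken over a spell, the \emph{energy} of that spell. A spell with energy slightly below $\lambda$ cannot be attributed to the right candidate, so essentially all its energy is lost. The smoothness and sparsity constraints leave room for about $K^*$ such spells. The constant is explicit in the leading cases.

\begin{proposition}\label{constants}
We have $\kappa_{1,2}^2=\pi^{-2}$, $\kappa_{1,\infty}^2=1/12$, $\kappa_{2,2}^2=\omega^{-4}$ and $\kappa_{2,\infty}^2=23/15360$, where $\omega\approx4.730$ is the first positive root of $\cos\omega\cosh\omega=1$.
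\end{proposition}

\section{Two-Stage Forecast Combination}

Let $n=\lceil T^{1-\alpha}\rceil$ and $h=n/T$. Cell $c$ consists of the dates $(c-1)n<t\le cn$, or of the corresponding interval of rescaled time. Let $\phi(u)\in\mathbb R^m$ collect the orthonormal polynomials on $[0,1]$ of degree less than $m$. Write $Y_c$ for the vector of $y_{t+1}$ with $t$ in cell $c$. For a $p\times m$ matrix $\theta$, define the local polynomial design $Z_c$ by
\[
(Z_c\theta)_t=n^{-1/2}X_t^\top\theta\,\phi(t/n-c+1).
\]
We regard $Z_c^\top Y_c$ as a $p\times m$ matrix, and write $|\cdot|_1$ and $|\cdot|_\infty$ for entrywise norms.\footnote{We fit one-sided polynomials and do not reflect the data. Under the reflection in Chen and Maung (2020), dates $s$ and $2t-s$ carry the same observation with opposite values of $s-t$. The cross moment between level and slope regressors therefore vanishes, and the unpenalized estimate of the level equals the one-sided local constant estimate. For $X_t=1$ and $\beta(\tau)=\tau$ its bias is of order $h$, rather than the order $h^2$ stated in their Proposition 1.}

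The first stage works cell by cell. We compute the Dantzig selector of Cand\`es and Tao (2007),
\begin{equation}\label{dantzig}
\tilde\theta_c\in\argmin\bigl\{|\theta|_1:\ |Z_c^\top(Y_c-Z_c\theta)|_\infty\le\log p\bigr\}.
\end{equation}
Let $\hat M_c$ be the average of $X_tX_t^\top$ over the cell, with entries below $h^{1/2}$ in absolute value set to zero. If it is not positive definite, we replace it by the identity. Following the bias correction idea of Zhang and Zhang (2014), put
\begin{equation}\label{debias}
\hat\theta_c=\tilde\theta_c+\hat M_c^{-1}Z_c^\top(Y_c-Z_c\tilde\theta_c),\qquad
\hat\sigma^2=n^{-1}\|Y_1-Z_1\tilde\theta_1\|^2 .
\end{equation}

The second stage pools evidence over time and over correlated forecasts. Choose integers $r=r_T$ and $N$ with
\begin{equation}\label{tuning}
r\to\infty,\qquad r\log r=o(\log\log p),\qquad N=\lceil r^{-3r}\log p\rceil .
\end{equation}
Window $c$ consists of cells $c-N+1,\dots,c$. Link $i$ and $k$ when $|\hat M_{c,ik}|\ge1/r$, and let $B_c(j)$ be the set of indices within $r$ links of $j$, including $j$. With $B=B_c(j)$, and with the subscript $B$ selecting rows, define
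\begin{equation}\label{wald}
W_{cj}=\sum_{c'=c-N+1}^c\Tr\Bigl\{\hat\theta_{c',B}^\top\bigl[(\hat M_c^{-1})_{BB}\bigr]^{-1}\hat\theta_{c',B}\Bigr\},\qquad
\hat S_c=\bigl\{j:\ W_{cj}>(1+3/r)^2\,2\hat\sigma^2\log p\bigr\}.
\end{equation}
This is a Wald test of the hypothesis that $j$ and its neighbors had zero weights throughout the window.

The weights of the selected forecasts are estimated from the latest cell alone:
\begin{equation}\label{refit}
\theta_c^*=\argmin\bigl\{\Tr(\theta-\hat\theta_c)^\top\hat M_c(\theta-\hat\theta_c):\ \text{the rows of $\theta$ outside $\hat S_c$ are zero}\bigr\}.
\end{equation}
For $t$ in cell $c+1$, the combined forecast is
\begin{equation}\label{forecast}
\hat y_{t+1}=n^{-1/2}X_t^\top\theta_c^*\,\phi(t/n-c+1).
\end{equation}
It is $\mathcal I_t$-measurable. Since $Nn\le T_0$ for large $T$, it is defined throughout the evaluation period.

\section{Computational Algorithm}

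At the end of each cell the following steps are carried out.

\smallskip
Step 1. Solve the linear program (\ref{dantzig}).

\smallskip
Step 2. Form and invert $\hat M_c$, and store $\hat\theta_c$ from (\ref{debias}).

\smallskip
Step 3. Find the sets $B_c(j)$ by breadth-first search, and compute $\hat S_c$ from the last $N$ stored estimates.

\smallskip
Step 4. With $S=\hat S_c$, set the nonzero rows of $\theta_c^*$ to $(\hat M_{c,SS})^{-1}(\hat M_c\hat\theta_c)_S$. Use (\ref{forecast}) during the next cell.

\smallskip
Every step takes time polynomial in $p$ and $T$, and there is no search over subsets. None of $d$, $K$, $L$, $q$, $\sigma$ or $M(\cdot)$ is an input.

If only a fixed upper bound $\bar m$ on $m$ is known, we run the scheme for each order $1,\dots,\bar m$ and truncate the forecasts to $[-\bar y,\bar y]$, where $\bar y=T^{1/(8\bar m)}$. We then average them with weights proportional to $\exp\{-\mathrm{SSE}/(8\bar y^2)\}$, where SSE is the sum of past squared errors of the truncated forecast since $T_0$. We call the result the \emph{aggregated forecast}.

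\section{Asymptotic Analysis of the Two-Stage Scheme}

The upper bound requires neither Gaussian errors nor exogenous forecasts.

\begin{theorem}\label{upper}
Consider any sequence of models (\ref{model}) with $\beta=\beta_T\in\Theta$ that satisfies A.1--A.4, and let (\ref{tuning}) hold. Then for every $\epsilon>0$, the forecast (\ref{forecast}) satisfies
\[
P\bigl\{\Loss\le(1+\epsilon)\lambda\bar K+\epsilon\,r^{4r}dT^{\alpha}\bigr\}\to1 .
\]
The same holds for the aggregated forecast if $m\le\bar m$.
\end{theorem}

The factor $r^{4r}$ is $(\log p)^{o(1)}$, and it can be made to diverge as slowly as we wish. Since $\lambda K^*$ is of order $dT^\alpha(\log p)^{1-\alpha}$, the second term is negligible unless turnover is low. Combining the two bounds gives the main result.

\begin{theorem}\label{exact}
Assume the conditions of Theorem \ref{lower} and (\ref{tuning}). Suppose that $K=\infty$ or, more generally, that $K\log p\ge r^{4r}dT^\alpha$. Then for every $\epsilon>0$,
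\[
\inf_{\hat y}\ \sup_{\beta\in\Theta}P_\beta\{\Loss\ge(1-\epsilon)\lambda\bar K\}\to1,
\]
where the infimum is over all functions of the whole sample, while the real-time forecast (\ref{forecast}) satisfies
\[
\sup_{\beta\in\Theta}P_\beta\{\Loss\ge(1+\epsilon)\lambda\bar K\}\to0 .
\]
In particular, for $K\ge K^*$ the minimax excess error per period is, in this sense,
\begin{equation}\label{perperiod}
\frac{\lambda K^*}{T}=d\,(\kappa_{m,q}L)^{2/(2m+1)}\Bigl(\frac{2\sigma^2\log p}{T}\Bigr)^{2m/(2m+1)} .
\end{equation}
\end{theorem}

By Proposition \ref{constants}, the factor $\kappa_{m,q}^{2/(2m+1)}$ is about $0.466$, $0.437$, $0.288$ and $0.272$ for $(m,q)=(1,2)$, $(1,\infty)$, $(2,2)$ and $(2,\infty)$.

The proof explains why hindsight has no first-order value. The leading loss comes from spells that have not yet supplied enough evidence to be singled out among $p$ candidates. In the worst case they end before they do, and later data are of no help. Once a forecast has been selected, the extra variance of one-sided estimation is of smaller order.

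Correlation drops out for a different reason. Correlated spells can reinforce one another, but their neighborhood is detected as a unit, at a total cost of about $\lambda$. The smoothness budget spent on such a cluster would do at least as much damage if spent on unrelated forecasts.

The theorems also delimit the oracle rate. For $d$ known smooth coefficients, the usual order of the cumulative error is $dT^\alpha$ (Stone, 1982). If $K\log p/(dT^\alpha)\to\infty$, Theorem \ref{lower} shows that no method reaches this order uniformly over $\Theta$. If $K\log p=O(dT^\alpha)$, Theorem \ref{upper} reaches it up to an arbitrarily slowly diverging factor. The latter case includes $d$ forecasts that remain relevant throughout the sample.

\section{Concluding Remarks}

We have determined the best attainable accuracy of a combined forecast when a few smooth weights move among many standardized, sparsely correlated candidates. When turnover is high enough for selection to dominate, each spell costs $2\sigma^2\log p$ up to the saturation point $K^*$. A polynomial-time scheme that uses only the past then matches the best estimator that uses the whole sample.

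The analysis has limits. We do not obtain the constant when $K\log p=O(dT^\alpha)$. The upper bound is in probability rather than in expectation. Abrupt breaks, conditional heteroscedasticity and polynomial growth of $d$ are not covered. Finally, the remainder terms vanish slowly and we report no numerical evidence, so the finite-sample choice of the two windows remains to be studied.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Baby, D., Wang, Y.-X., 2019. Online forecasting of total-variation-bounded sequences. arXiv:1906.03364.
\item Bates, J.M., Granger, C.W.J., 1969. The combination of forecasts. Operational Research Quarterly 20, 451--468.
\item Bickel, P.J., Levina, E., 2008. Covariance regularization by thresholding. Annals of Statistics 36, 2577--2604.
\item Cai, T.T., Silverman, B.W., 2001. Incorporating information on neighbouring coefficients into wavelet estimation. Sankhy\=a B 63, 127--148.
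\item Cand\`es, E., Tao, T., 2007. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. Annals of Statistics 35, 2313--2351.
\item Cesa-Bianchi, N., Lugosi, G., 2006. Prediction, Learning, and Games. Cambridge University Press.
\item Chen, B., Maung, K., 2020. Time-varying forecast combination for high-dimensional data. arXiv:2010.10435.
\item Chen, X., He, Y., 2018. Inference of high-dimensional linear models with time-varying coefficients. Statistica Sinica 28, 255--276.
\item Diebold, F.X., Shin, M., 2019. Machine learning for regularized survey forecast combination: partially-egalitarian LASSO and its derivatives. International Journal of Forecasting 35, 1679--1691.
\item Donoho, D.L., Johnstone, I.M., 1994. Minimax risk over $\ell_p$-balls for $\ell_q$-error. Probability Theory and Related Fields 99, 277--303.
\item Farmer, L.E., Schmidt, L., Timmermann, A., 2023. Pockets of predictability. Journal of Finance 78, 1279--1341.
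\item Foster, D.P., George, E.I., 1994. The risk inflation criterion for multiple regression. Annals of Statistics 22, 1947--1975.
\item Jin, J., Zhang, C.-H., Zhang, Q., 2014. Optimality of graphlet screening in high dimensional variable selection. Journal of Machine Learning Research 15, 2723--2772.
\item Klopp, O., Pensky, M., 2015. Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. Annals of Statistics 43, 1273--1299.
\item Koop, G., Korobilis, D., 2012. Forecasting inflation using dynamic model averaging. International Economic Review 53, 867--886.
\item Korostelev, A.P., 1993. An asymptotically minimax regression estimator in the uniform norm up to exact constant. Theory of Probability and Its Applications 38, 737--743.
\item Lounici, K., 2008. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. Electronic Journal of Statistics 2, 90--102.
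\item Merlev\`ede, F., Peligrad, M., Rio, E., 2011. A Bernstein type inequality and moderate deviations for weakly dependent sequences. Probability Theory and Related Fields 151, 435--474.
\item No, A., Weissman, T., 2014. Minimax filtering regret via relations between information and estimation. IEEE Transactions on Information Theory 60, 4832--4847.
\item Raj, A., Gaillard, P., Saad, C., 2020. Non-stationary online regression. arXiv:2011.06957.
\item Stone, C.J., 1982. Optimal global rates of convergence for nonparametric regression. Annals of Statistics 10, 1040--1053.
\item Su, W., Cand\`es, E., 2016. SLOPE is adaptive to unknown sparsity and asymptotically minimax. Annals of Statistics 44, 1038--1068.
\item Wang, Y., Goude, Y., Yao, Q., 2026. Hedging memory horizons for non-stationary prediction via online aggregation. arXiv:2605.06541.
\item Zhang, C.-H., Zhang, S.S., 2014. Confidence intervals for low dimensional parameters in high dimensional linear models. Journal of the Royal Statistical Society B 76, 217--242.
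\end{list}}

\appendix
\section{Mathematical proofs}

Write $\Lambda=\log p$ and $\kappa=\kappa_{m,q}$. The constants $C<\infty$ and $\iota>0$ may change from line to line and depend only on $m,q,L,\sigma,p_0,C_0,\varrho$. Statements are for large $T$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|w\|_V$ is the supremum of $|w|$ plus its total variation.

By A.2, $\|M(\tau)\|_\infty\le C$ and the eigenvalues of $M(\tau)$ lie in $[1/C,C]$. Let $\mathcal D$ be the event in A.1. On $\mathcal D$ we have $\max_{t,j}|X_{tj}|\le T^{o(1)}$. Summation by parts also gives, on $\mathcal D$ and for $T\ell\ge1$,
\begin{equation}\label{sum}
\Bigl|\frac1{T\ell}\sum_{\tau_0<t/T\le\tau_0+\ell}X_{tj}X_{tk}\,w\Bigl(\frac{t/T-\tau_0}{\ell}\Bigr)-M_{jk}(\tau_0)\int_0^1w\Bigr|
\le C\Bigl(\frac{\Lambda^{C_0}}{\sqrt{T\ell}}+\ell\Bigr)\|w\|_V .
\end{equation}
For a spell $a$, let $\ell_a$ be its length and $E_a$ its energy. Call it \emph{interior} if it contains neither $0$ nor $1$. The following lemma is used for both bounds.

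\begin{lemma}\label{spells}
Let $\beta\in\Theta$. Every $\tau$ lies in at most $d$ spells, so $\sum_a\ell_a\le d$ and at most $2d$ spells are not interior. For $j>p_0$, $\beta_j^{(m)}=0$ almost everywhere outside the spells of $j$. Moreover,
\begin{equation}\label{ball}
\sum_{a\ \mathrm{interior}}\min\{1,(E_a/\lambda)^\alpha\}\le\bar K .
\end{equation}
\end{lemma}

\begin{proof}
By Taylor's theorem, the zeros of $\beta_j$ within a spell are isolated. Spells are relatively open. If $d+1$ of them shared a point, the corresponding weights would all be nonzero at some nearby point, contradicting (i). The claim about $\beta_j^{(m)}$ holds because the derivative of an absolutely continuous function vanishes almost everywhere on its zero set.

On an interior spell, $\beta_j$ and its first $m-1$ derivatives vanish at both ends. Let $q<\infty$ and $v_a=\int_a|\beta_j^{(m)}|^q$. Rescaling to $[0,1]$ gives $E_a\le T\kappa^2\ell_a^{2m+1-2/q}v_a^{2/q}$. By H\"older's inequality,
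\[
\sum_aE_a^\alpha\le(T\kappa^2)^\alpha\sum_a\ell_a^{1-2\alpha/q}v_a^{2\alpha/q}\le(T\kappa^2)^\alpha d^{1-2\alpha/q}(dL^q)^{2\alpha/q}=\lambda^\alpha K^*.
\]
For $q=\infty$ the same bound follows from $E_a\le T\kappa^2L^2\ell_a^{2m+1}$. The sum in (\ref{ball}) also has at most $K$ terms.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{lower}.}

\noindent Let $\kappa'$ be the supremum that defines $\kappa$, restricted to functions whose only spell is $(0,1)$. For any admissible $\psi$, the H\"older argument above gives $\|\psi\|_{L_2}^{2\alpha}\le\sum_a(\int_a\psi^2)^\alpha\le(\kappa')^{2\alpha}$. Hence $\kappa'=\kappa$. Fix $\epsilon\in(0,1/5)$ and choose an admissible $\psi$ with a single spell and $\|\psi\|_{L_2}^2=(1-\epsilon)\kappa^2$.

Put $\ell=d/K^*=T^{-\alpha+o(1)}$. The interval $(T_0/T,1]$ contains $\lfloor(1-T_0/T)/\ell\rfloor$ disjoint slots $(\tau_i,\tau_i+\ell]$. The bump $\psi_i(\tau)=L\ell^m\psi((\tau-\tau_i)/\ell)$ has energy $E_*=(1-\epsilon)\lambda$. Allocate $d_i\le d$ bumps to slot $i$, with $\sum_id_i=\min\{K,d\lfloor(1-T_0/T)/\ell\rfloor\}=(1-o(1))\bar K$.

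Each row of $M(\tau_i)$ has at most $Cd\Lambda$ entries above $1/(d\Lambda)$ in absolute value. A greedy choice therefore gives $d_i$ disjoint pools of $p'=p^{1-o(1)}$ candidates each, with $|M_{jk}(\tau_i)|\le1/(d\Lambda)$ for all distinct $j,k$ in their union. Assign each bump to a uniformly chosen member of its own pool, independently, and set all other weights to zero. The resulting random path lies in $\Theta$.

Condition on a realization of $\{X_t\}$ in $\mathcal D$ and fix a slot with $d_i\ge1$. Let $g_j$ be the vector of $X_{tj}\psi_i(t/T)$ over the slot. By (\ref{sum}), $g_j^\top g_k=E_*\{M_{jk}(\tau_i)+O(T^{-\iota})\}$. Consequently
\begin{equation}\label{orth}
\Bigl\|\sum_{j\in A}g_j\Bigr\|^2=(1+o(1))|A|E_*
\end{equation}
uniformly over subsets $A$ of the pools with $|A|\le19d/\epsilon^2$.

Let $\mu$ and $\hat\mu$ be the vectors of conditional means and of their estimates in the slot. If $\|\hat\mu\|^2>9d_iE_*$, then $\|\hat\mu-\mu\|^2\ge d_iE_*$ by (\ref{orth}), and we put $\hat A=\emptyset$. Otherwise let $\hat A$ be the set of $j$ in the pools with $\hat\mu^\top g_j\ge\epsilon E_*$. Any $k\le19d/\epsilon^2$ members of $\hat A$ satisfy $k\epsilon E_*\le3\sqrt{dE_*}\sqrt{2kE_*}$, so $|\hat A|\le18d/\epsilon^2$. If $\hat A$ contains none of the chosen indices, then $\|\hat\mu-\mu\|^2\ge\|\mu\|^2-2\epsilon d_iE_*$. In either case, unless $\hat A$ contains a chosen index,
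\begin{equation}\label{slot}
\|\hat\mu-\mu\|^2\ge(1-3\epsilon)d_iE_*.
\end{equation}

Fix one bump and condition on the indices of all the others. Let $P_j$ be the law of the data when this bump is assigned to $j$, and $P_0$ the law when it is removed. Under $P_j$, $\log(dP_j/dP_0)$ is normal with mean $\|g_j\|^2/(2\sigma^2)=(1-\epsilon+o(1))\Lambda$ and variance twice the mean. It exceeds $(1-\epsilon/2)\Lambda$ with probability at most $p^{-\epsilon^2/20}$. Averaging over the pool,
\[
\frac1{p'}\sum_jP_j(j\in\hat A)\le p^{-\epsilon^2/20}+\frac{p^{1-\epsilon/2}}{p'}\sum_jP_0(j\in\hat A)\le p^{-\epsilon^2/20}+p^{-\epsilon/2+o(1)} .
\]
Since $d=p^{o(1)}$, inequality (\ref{slot}) fails with probability $o(1)$, uniformly over slots. By Markov's inequality, the slots where it fails contain a fraction $o_p(1)$ of the bumps. Thus $\Loss\ge(1-5\epsilon)\lambda\bar K$ with probability approaching one when $\beta$ is drawn as above. The supremum over $\Theta$ is at least this average. \qed

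\medskip
\noindent\textbf{Proof of Proposition \ref{constants}.}

\noindent For $q=2$, $\kappa^{-2}$ is the first eigenvalue of the fixed string when $m=1$ and of the clamped beam when $m=2$. These are $\pi^2$ and $\omega^4$. For $m=1$ and $q=\infty$, use $|\psi(u)|\le\min(u,1-u)$, which is attained.

Let $m=2$ and $q=\infty$. We may assume that $a=\max|\psi|=\psi(u_0)>0$. Let $-b\in[-a,0]$ be the minimum of $\psi$ on $[0,u_0]$, attained at $u_1$. Then $\psi'(u_1)=\psi'(u_0)=0$. Extended by constants outside $[u_1,u_0]$, the function takes values in $[-b,a]$ and has a 1-Lipschitz derivative. Hence $(\psi')^2\le2\min(a-\psi,\psi+b)$ on $[u_1,u_0]$. As $\psi$ passes through every level, any $F\ge0$ satisfies
\[
\int_{u_1}^{u_0}F(\psi(u))\,du\ge\int_{-b}^a\frac{F(y)\,dy}{\sqrt{2\min(a-y,y+b)}} .
\]
Taking $F=1$ gives $u_0\ge2\sqrt a$. For $F(y)=a^2-y^2$, the right side equals $2a^{5/2}w^{3/2}(1-23w/60)$ with $w=1+b/a\in[1,2]$. This is log-concave in $w$, and comparing the endpoints shows that it is at least $37a^{5/2}/30$.

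The same bounds hold to the right of $u_0$. Therefore $a\le1/16$ and $\int\psi^2\le a^2-37a^{5/2}/15$. The last expression increases on $[0,1/16]$ and equals $23/15360$ at $a=1/16$. Equality holds when $\psi''=-1$ on $(1/4,3/4)$ and $\psi''=1$ elsewhere. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{upper}.}

\noindent Let $J=\lceil T/n\rceil$, so that $J\asymp1/h\asymp T^\alpha$ and $n^{-1/2}\le h$. Put
\[
R=\lambda\bar K+r^{4r}dT^\alpha .
\]
Extend each $\beta_j$ beyond $\tau=1$ by its Taylor polynomial of degree $m-1$, and extend $M$ as a constant. This only prolongs the spells that contain $1$. For a vector function $x$ on $[0,Jh]$, define the equivalent norms
\[
\|x\|_T^2=T\int\|x(\tau)\|^2d\tau,\qquad\|x\|_M^2=T\int x(\tau)^\top M(\tau)x(\tau)\,d\tau .
\]
A function $\gamma$ \emph{covers the omitted weights} if $\gamma_j=\beta_j$ on cell $c+1$ whenever $N\le c<J$ and $j\notin\hat S_c$. The proof rests on two propositions, established below under the assumptions of the theorem.

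\begin{proposition}\label{reduce}
If $\gamma$ covers the omitted weights, then $\Loss^{1/2}\le(1+o_p(1))\|\gamma\|_M+o_p(R^{1/2})$.
\end{proposition}

\begin{proposition}\label{omit}
For every $\epsilon>0$, with probability approaching one there is a $\gamma$ that covers the omitted weights and has $\|\gamma\|_M\le(\lambda\bar K)^{1/2}+\epsilon R^{1/2}$.
\end{proposition}

Together they give $\Loss\le\lambda\bar K+o_p(R)$, which is the first claim.

For the aggregated forecast, note that $|y_{t+1}|$ and $|X_t^\top\beta(t/T)|$ are at most $\bar y$ for all $t$ with probability approaching one. Truncation then cannot increase the loss. Squared loss on $[-\bar y,\bar y]$ is exp-concave with parameter $1/(8\bar y^2)$. Hence the cumulative squared error of the aggregate exceeds that of each truncated forecast by at most $8\bar y^2\log\bar m$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3), and this is $o(R)$.

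For any real-time forecast, let $w_t=\hat y_{t+1}-X_t^\top\beta(t/T)$. Its cumulative squared error is $\sum\varepsilon_{t+1}^2+\Loss-2\sum w_t\varepsilon_{t+1}$. Stopping and Chebyshev's inequality on the events $2^iR\le R+\Loss<2^{i+1}R$, $i\ge0$, give
\[
P\Bigl\{\Bigl|\sum w_t\varepsilon_{t+1}\Bigr|>\epsilon(R+\Loss)\Bigr\}\le\frac{4\sigma^2}{\epsilon^2R}\to0 .
\]
Applying this to the aggregate and to the truncated forecast of order $m$ proves the second claim. \qed

\medskip
We prepare for the two propositions with four lemmas. For $1\le c<J$ and $u\in[0,2]$, set
\begin{gather*}
f_c(u)=\sqrt n\,\beta((c-1+u)h),\qquad\theta_c=\int_0^1f_c(u)\phi(u)^\top du,\qquad\zeta_c(u)=f_c(u)-\theta_c\phi(u),\\
b_{cj}=\int_0^2|f_{cj}^{(m)}|,\qquad e_{cj}=\int_0^2|f_{cj}^{(m)}|^2,\qquad e_c=\sum_je_{cj}.
\end{gather*}
A second subscript $j$ selects a row. Let $M_c=M(ch)$ and $\Omega_c=M_c^{-1}$, and let $\eta_c$ be $Z_c^\top$ applied to the errors of cell $c$.

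\begin{lemma}\label{approx}
We have $\|\zeta_{cj}\|_V\le Cb_{cj}\le Ce_{cj}^{1/2}$, $\sum_ce_c\le CdJ$, and $\sum_jb_{cj}\le C(de_c)^{1/2}\le T^{o(1)}h^{-1/2}$. For each $c$, all but at most $d+p_0$ indices satisfy $\|\theta_{cj}\|\le Cb_{cj}$.
\end{lemma}

\begin{proof}
The first bound follows from Taylor's theorem, since the projection reproduces polynomials. By Lemma \ref{spells} and H\"older's inequality, $\sum_j\|\beta_j^{(m)}\|_{L_2}^2\le Cd$. Thus $\sum_ce_c\le CTh^{2m}d\le CdJ$. At almost every $u$, at most $d+p_0$ of the $f_{cj}^{(m)}(u)$ are nonzero, so Cauchy--Schwarz gives the third bound. Finally, at most $d$ candidates have a spell that covers both cells $c$ and $c+1$. Every other candidate has a point there at which $f_{cj}$ and its first $m-1$ derivatives vanish, so $\sup|f_{cj}|\le Cb_{cj}$.
\end{proof}

By (\ref{sum}), on $\mathcal D$,
\begin{equation}\label{gram}
|Z_c^\top Z_c-M_c\otimes I_m|_\infty\le C\Lambda^{C_0}h .
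\end{equation}
Let $\bar B_c(j)$ be defined like $B_c(j)$, but with links where $|M_{c,ik}|\ge1/(2r)$. These sets are nonrandom and have size at most $\bar b=(Cr)^r$. For matrices $x=(x_{c'})$ indexed by the cells of window $c$, define
\[
\|x\|_{c,B}^2=\sum_{c'}\Tr\{x_{c',B}^\top(\Omega_{c,BB})^{-1}x_{c',B}\}.
\]
This is comparable to the squared Euclidean norm of the rows in $B$. By duality,
\begin{equation}\label{dual}
\|x\|_{c,B}=\sup\Bigl\{\sum_{c'}\Tr A_{c'}^\top x_{c'}:\ \text{$A_{c'}$ has zero rows outside $B$},\ \sum_{c'}\Tr A_{c'}^\top\Omega_cA_{c'}\le1\Bigr\},
\end{equation}
so it increases with $B$. Put $\nu_{cj}=\|(\Omega_c\eta_{c'})_{c'}\|_{c,\bar B_c(j)}$.

\begin{lemma}\label{noise}
Uniformly in $c$, $j$ and $0\le x\le\Lambda$,
\[
P(\|\eta_{cj}\|>x,\ \mathcal D)\le Ce^{-x^2/C},\qquad
P(\nu_{cj}>\sigma x,\ \mathcal D)\le\exp\Bigl\{-\frac{x^2}2+\frac{x^2+2\Lambda}{r^3}\Bigr\}.
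\]
\end{lemma}

\begin{proof}
Assumption A.3 gives $E(e^{u\varepsilon_{t+1}}|\mathcal I_t)\le\exp\{\sigma^2u^2(1+C|u|)/2\}$ for small $|u|$. Suppose that $w_t$ is $\mathcal I_t$-measurable, and that $\max|w_t|\le T^{-\iota}$ and $\sum w_t^2\le1+T^{-\iota}$ on $\mathcal D$. Set the weights to zero from the first date at which either bound would fail. The exponential supermartingale with $u=xw_t/\sigma$ then yields, for $x\le C\Lambda$,
\begin{equation}\label{moderate}
P\Bigl(\sum w_t\varepsilon_{t+1}>\sigma x,\ \mathcal D\Bigr)\le2e^{-x^2/2}.
\end{equation}
The first claim follows from (\ref{gram}) after rescaling.

For the second, fix $A$ as in (\ref{dual}) with $B=\bar B_c(j)$. The corresponding linear form has weights $w_t=(Z_{c'}\Omega_cA_{c'})_t$. We have $\sum_{c'}|\Omega_cA_{c'}|_1\le T^{o(1)}$ and $\|M_{c'}-M_c\|_\infty\le CNh$. By (\ref{gram}), these weights meet the conditions for (\ref{moderate}). The dimension of $A$ is at most $mN\bar b\le\Lambda r^{-r}$, so its unit ball has an $r^{-3}$-net with at most $\exp(\Lambda/r^3)$ points. The maximum of the linear form over the net is at least $(1-r^{-3})\nu_{cj}$. A union bound completes the proof.
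\end{proof}

Let $\mathcal E$ be the event that $\mathcal D$ holds, that all $\|\eta_{cj}\|$ and $\nu_{cj}$ are at most $C\sqrt\lambda$, and that the average of $\varepsilon_{t+1}^2$ in cell 1 is within $n^{-1/4}$ of $\sigma^2$. Since $pJ\le p^{1+C_0}$, Lemma \ref{noise} and Chebyshev's inequality give $P(\mathcal E)\to1$ for a suitable $C$. The lemma also gives
\begin{equation}\label{tails}
P\{\nu_{cj}>(1+1/r)\sqrt\lambda,\ \mathcal D\}\le p^{-1}e^{-\Lambda/r},\qquad
P\{\nu_{cj}>\sqrt\lambda/r,\ \mathcal D\}\le e^{-\sqrt\Lambda}.
\end{equation}

\begin{lemma}\label{first}
On $\mathcal E$, for all $c<J$,
\[
\|\hat M_c-M_c\|_\infty+\|\hat M_c^{-1}-\Omega_c\|_\infty+|\hat\sigma-\sigma|+|\hat M_c(\hat\theta_c-\theta_c)-\eta_c|_\infty\le T^{-\iota}.
\]
Moreover, for $N\le c<J$,
\begin{align}
j\notin\hat S_c\ &\Longrightarrow\ \|\theta\|_{c,B_c(j)}\le(1+4/r)\sqrt\lambda+\nu_{cj},\label{out}\\
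j\in\hat S_c\ &\Longrightarrow\ \|\theta\|_{c,\bar B_c(j)}>\sqrt\lambda/r\quad\text{or}\quad\nu_{cj}>(1+1/r)\sqrt\lambda .\label{in}
\end{align}
\end{lemma}

\begin{proof}
Before thresholding, the entrywise error of the sample moment matrix is at most $C\Lambda^{C_0}h\le h^{1/2}/2$. After thresholding it is at most $\min(|M_{c,jk}|,2h^{1/2})$. By A.2 its row sums are at most $Ch^{(1-\varrho)/2}$. The thresholded matrix is thus positive definite, and a Neumann series gives the bound for its inverse.

Write $Z_c^\top(Y_c-Z_c\theta_c)=\eta_c+v$. Since $\int_0^1\zeta_c\phi^\top=0$, (\ref{sum}) and Lemma \ref{approx} give $|v|_\infty\le C\Lambda^{C_0}h\sum_jb_{cj}\le T^{o(1)}h^{1/2}$. So $\theta_c$ is feasible in (\ref{dantzig}). We now use a sup-norm argument of the type in Lounici (2008). For $\Delta=\tilde\theta_c-\theta_c$, the inequality $|\tilde\theta_c|_1\le|\theta_c|_1$ and Lemma \ref{approx} imply
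\[
|\Delta|_1\le2m(d+p_0)|\Delta|_\infty+C\sum_jb_{cj}\le T^{o(1)}(|\Delta|_\infty+h^{-1/2}).
\]
Feasibility and (\ref{gram}) imply $|\Delta|_\infty\le C|M_c\Delta|_\infty\le C\Lambda+T^{o(1)}h|\Delta|_1$. Hence $|\Delta|_\infty\le C\Lambda$ and $|\Delta|_1\le T^{o(1)}h^{-1/2}$. Every term on the right of
\[
\hat M_c(\hat\theta_c-\theta_c)-\eta_c=v+(\hat M_c-M_c)\Delta+(M_c\Delta-Z_c^\top Z_c\Delta)
\]
is therefore entrywise $O(T^{-\iota})$. Each first-stage residual differs from its error by at most $T^{o(1)}(nh)^{-1/2}\le T^{-\iota}$, which gives the bound for $\hat\sigma$.

It follows that $B_c(j)\subset\bar B_c(j)$ and that $\hat\theta_{c'}=\theta_{c'}+\Omega_c\eta_{c'}+O(T^{-\iota})$ entrywise throughout window $c$. Also $W_{cj}^{1/2}=(1+O(T^{-\iota}))\|\hat\theta\|_{c,B_c(j)}$. This norm involves $T^{o(1)}$ entries, so it differs from $\|\theta\|_{c,B_c(j)}$ by at most $\nu_{cj}+T^{-\iota}$. Comparison with the threshold in (\ref{wald}) gives (\ref{out}) and (\ref{in}).
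\end{proof}

In particular, there is a constant $C_1$ such that, on $\mathcal E$,
\begin{equation}\label{crude}
j\notin\hat S_c\ \Longrightarrow\ \sum_{i\in B_c(j)}\ \sum_{c'=c-N+1}^c\|\theta_{c'i}\|^2\le C_1\lambda .
\end{equation}

\begin{lemma}\label{size}
$\sum_c\sum_{j\in\hat S_c}(1+\|\eta_{cj}\|^2)=o_p(R)$ and $\Lambda^{C_0}h\max_c|\hat S_c|=o_p(1)$.
\end{lemma}

\begin{proof}
By (\ref{tails}) and Markov's inequality, with probability approaching one at most $Je^{-\sqrt\Lambda}$ pairs $(c,j)$ satisfy the second alternative in (\ref{in}). On $\mathcal E$ each has $\|\eta_{cj}\|^2\le C\lambda$, so these pairs are negligible in both claims.

Let $\bar S_c$ be the nonrandom set of $j$ that satisfy the first alternative. Put $U=Cr^2\bar b=\Lambda^{o(1)}$, and call $(i,c)$ \emph{marked} if $\sum_{c'=c-N+1}^c\|\theta_{c'i}\|^2\ge\lambda/U$. Every $j\in\bar S_c$ has an $i\in\bar B_c(j)$ with $(i,c)$ marked. The neighborhood relation is symmetric, so each marked pair accounts for at most $\bar b$ such $j$.

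At most $(2d+p_0)J$ marked pairs have $i\le p_0$ or belong to a candidate with a spell that is not interior. For any other marked pair, Bessel's inequality shows that the spells of $i$ meeting window $c$ have total energy at least $\lambda/U$. The sum of $\min\{1,(UE_a/\lambda)^\alpha\}$ over those spells is then at least one. A spell meets at most $\ell_a/h+N+2$ windows. By Lemma \ref{spells},
\[
\sum_c|\bar S_c|\le C\bar b\,(dJ+NU^\alpha\bar K)=o(R),
\]
because $\bar b=o(r^{4r})$ and $\bar bNU^\alpha\le C\Lambda r^{-3r}r^{2/3}(Cr)^{4r/3}=o(\lambda)$. Lemma \ref{noise} gives $E(\|\eta_{cj}\|^21_{\mathcal E})\le C$, and the first claim follows.

A marked pair has $\sum_{c'}\|\theta_{c'i}\|\ge1$. Lemma \ref{approx} therefore gives $\max_c|\bar S_c|\le T^{o(1)}h^{-1/2}$, which proves the second claim.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{reduce}.}

\noindent Work on $\mathcal E$. Put $\Delta_c=\theta_c^*-\theta_c$ and $D_c(u)=\theta_c^*\phi(u)-f_c(u)=\Delta_c\phi(u)-\zeta_c(u)$. By (\ref{sum}), the loss in cell $c+1$ is at most
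\[
\int_1^2D_c^\top M_cD_c\,du+C\Lambda^{C_0}h\Bigl(\sum_j\|D_{cj}\|_V\Bigr)^2 .
\]
In the last cell we apply (\ref{sum}) with $w$ cut off at date $T$. For $j\notin\hat S_c$ we have $\Delta_{cj}=-\theta_{cj}$, whose norm is at most $C\sqrt\lambda$ by (\ref{crude}). Lemma \ref{approx} then gives
\[
\Bigl(\sum_j\|D_{cj}\|_V\Bigr)^2\le C\bigl(|\hat S_c|\,\|\Delta_c\|^2+d^2\lambda+de_c\bigr).
\]
Also $\|\Delta_c\|^2\le C\int_1^2D_c^\top M_cD_c\,du+Ce_c$. Summing over $c$ and using Lemmas \ref{approx} and \ref{size},
\begin{equation}\label{popul}
\Loss\le(1+o_p(1))\sum_c\int_1^2D_c^\top M_cD_c\,du+o_p(R).
\end{equation}

Let $\Pi_c$ be the projection onto vectors supported on $\hat S_c$ that is orthogonal for the inner product defined by $\hat M_c$. Then $\theta_c^*=\Pi_c\hat\theta_c$, and
\[
D_c=\Pi_c(\hat\theta_c-\theta_c)\phi-\Pi_c\zeta_c-(I-\Pi_c)f_c .
\]
For any $x$, the squared $\hat M_c$-norm of $\Pi_cx$ is at most $C\sum_{j\in\hat S_c}(\hat M_cx)_j^2$. By Lemmas \ref{first} and \ref{size}, the first term has total squared norm $o_p(R)$. By Lemma \ref{approx}, the second has total squared norm $O(dJ)=o(R)$. Since $\beta-\gamma$ is supported on $\hat S_c$ in cell $c+1$, the $\hat M_c$-norm of the third term is at most that of $\sqrt n\,\gamma$ at the same date. The norms defined by $\hat M_c$, $M_c$ and $M(\tau)$ agree there up to a factor $1+o(1)$. The triangle inequality and (\ref{popul}) complete the proof. \qed

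\medskip
\noindent\textbf{Proof of Proposition \ref{omit}.}

\noindent Fix a small $\delta\in(0,1)$ and an integer $k_0\ge1$. The constants $C$ do not depend on them. Put $\delta'=\delta^{1-\varrho}$ and $H=Nh\to0$, and work on $\mathcal E$. Let $V_c$ be the union of window $c$ and cell $c+1$.

Let $M^\delta(\tau)$ be $M(\tau)$ with entries below $\delta$ in absolute value set to zero. By A.2, $M-M^\delta$ has operator norm at most $C\delta'$. Let $Q$ be the piecewise polynomial given by $n^{-1/2}\theta_c\phi$ on each cell $c<J$, and put $Q=\beta$ on cell $J$. By Lemma \ref{approx}, $\|\beta-Q\|_T^2\le CdJ=o(R)$.

\smallskip
\emph{Step 1: three kinds of spells.} Call an interior spell \emph{small} if $E_a<\delta\lambda$, and \emph{regular} if $E_a\ge\delta\lambda$ and $\ell_a\le H/(2k_0)$. Call all remaining spells \emph{long}, and treat the paths $\beta_j$, $j\le p_0$, as long spells too. Write $\beta=\beta^{s}+\beta^{\mathrm{reg}}+\beta^{l}$ accordingly. By (\ref{ball}),
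\begin{equation}\label{counts}
\|\beta^s\|_T^2\le\delta^{1-\alpha}\lambda\bar K,\qquad\#\{\text{regular spells}\}\le\delta^{-\alpha}\bar K .
\end{equation}

\emph{Step 2: long spells.} Call $(i,c)$ \emph{weak} if $\sum_{c'=c-N+1}^c\|\theta_{c'i}\|^2\le C_1\lambda$. For a weak pair, Lemma \ref{approx} gives
\[
T\int_{V_c}\beta_i^2\le C\lambda+C\sum_{c'=c-N+1}^ce_{c'i}.
\]
Let $\beta_i^w$ equal $\beta_i^l$ on the union of the $V_c$ with $(i,c)$ weak, and zero elsewhere. Divide time into blocks of length $H$. Each $V_c$ is longer than a block, so within one block this union is covered by two of its members. By Lemma \ref{spells}, long spells meet at most $Ck_0d/H$ pairs of an index and a block. Each $e_{c'i}$ is counted for a bounded number of blocks. Hence
\begin{equation}\label{long}
\|\beta^w\|_T^2\le Ck_0\lambda d/H+CdJ\le Ck_0r^{3r}dJ=o(R).
\end{equation}

\emph{Step 3: groups of regular spells.} Join two regular spells, of candidates $i$ and $j$, if they share a date $\tau$ with $|M_{ij}(\tau)|\ge\delta$. Each connected component with at most $k_0$ spells forms a \emph{group}. A component with $s>k_0$ spells is covered by a walk of $2s-1$ terms around a spanning tree. Cut this walk into at most $3s/k_0$ consecutive pieces of at most $k_0$ terms, and let each piece be a group. Assign every regular spell to one group that contains it, and let $\beta_G$ be the sum of the spells assigned to $G$. Since a group is connected, the union of its spells is a time interval of length at most $H/2$, which we call its span. This construction is nonrandom.

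Let $c_G$ be the largest $c$ with $N\le c<J$ such that cell $c+1$ meets the span of $G$ and some candidate $j_G$ of $G$ lies outside $\hat S_c$. Let $\gamma_G^-$ be the restriction of $\beta_G$ to $\tau\le c_Gh$, and let $\gamma_G^+$ be its restriction to cell $c_G+1$. If there is no such $c$, both are zero and we disregard the group. Define
\[
\gamma=\beta^s+\beta^w+\sum_G(\gamma_G^-+\gamma_G^+).
\]
This function covers the omitted weights. Indeed, let $j\notin\hat S_c$. Then $(j,c)$ is weak by (\ref{crude}), so $\beta_j^w=\beta_j^l$ on cell $c+1$. Any regular spell of $j$ that meets this cell is assigned to a group with $c_G\ge c$.

The function $\gamma_G^-$ vanishes outside window $c_G$. Over the span, $M(\tau)$ differs from $\hat M_{c_G}$ by $o(1)$. As $r\to\infty$, the set $B_G=B_{c_G}(j_G)$ therefore contains every candidate of $G$. It also contains every index linked to one of them by a nonzero entry of $M^\delta(\tau)$ during the span. By (\ref{crude}), $(i,c_G)$ is weak for all $i\in B_G$.

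Let $A_G$ be the set of pairs $(i,\tau)$ such that $\tau\le c_Gh$ lies in a spell of $i$ assigned to $G$. These sets are disjoint, and $\gamma_G^-=\beta1_{A_G}$.

\smallskip
\emph{Step 4: the delay of one cell.} Taylor's theorem and rescaling give, for any $f$ with $m$ derivatives in $L_2[-k_0,1]$,
\[
\int_0^1f^2\le\frac C{k_0}\int_{-k_0}^0f^2+Ck_0^{2m-1}\int_{-k_0}^1|f^{(m)}|^2 .
\]
For a weak pair $(i,c)$, the energy of $\beta_i$ in cell $c+1$ is thus at most $C\lambda/k_0+Ck_0^{2m-1}\sum_{c'=c-k_0+1}^ce_{c'i}$. By (\ref{counts}), $\sum_G\gamma_G^+$ involves at most $\delta^{-\alpha}\bar K$ distinct such pairs. Therefore
\begin{equation}\label{delay}
\Bigl\|\sum_G\gamma_G^+\Bigr\|_T^2\le C\delta^{-\alpha}k_0^{-1}\lambda\bar K+Ck_0^{2m}dJ .
\end{equation}

\emph{Step 5: exceptional groups.} Call a group \emph{ordinary} if it is a whole component with at most $k_0$ spells, and if $\nu_{cj}\le\sqrt\lambda/r$ for all its candidates $j$ and all $c$ such that cell $c+1$ meets its span. The second condition involves at most $k_0N$ nonrandom pairs. By (\ref{tails}), (\ref{counts}) and Markov's inequality, the number of other groups is at most $3\delta^{-\alpha}\bar K/k_0+o_p(\bar K)$. For every group, (\ref{crude}) gives $\|Q1_{A_G}\|_T^2\le C_1\lambda$. Since the $A_G$ are disjoint and $\|\beta-Q\|_T^2=o(R)$,
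\begin{equation}\label{except}
\Bigl\|\sum_{G\text{ not ordinary}}\gamma_G^-\Bigr\|_T^2\le C\delta^{-\alpha}k_0^{-1}\lambda\bar K+o_p(R).
\end{equation}

\emph{Step 6: ordinary groups.} Let $G$ be ordinary and put $x_G=\|\gamma_G^-\|_M$. The function $M^\delta\gamma_G^-$ is supported on the indices in $B_G$ and the dates in window $c_G$. Use the polynomial coefficients of $\sqrt n\,M^\delta\gamma_G^-$ in each cell as the matrices $A_{c'}$ in (\ref{dual}). Bessel's inequality gives $\sum_{c'}\Tr A_{c'}^\top\Omega_{c_G}A_{c'}\le(1+C\delta')x_G^2$. Together with (\ref{out}), this yields
\begin{equation}\label{test}
T\int(\gamma_G^-)^\top M^\delta Q\,d\tau\le(1+C\delta')\,x_G\,\|\theta\|_{c_G,B_G}\le(1+C\delta')\,x_G\sqrt\lambda .
\end{equation}

We now bound the left side from below. Put $z=\beta^s+\beta^w-(\beta-Q)$. Regular spells outside $G$ contribute nothing to the integral, because $G$ is a whole component. We may replace $\beta^l$ by $\beta^w$ there, because $(i,c_G)$ is weak for $i\in B_G$. The left side of (\ref{test}) therefore equals
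\[
T\int(\gamma_G^-)^\top M^\delta(\gamma_G^-+z)\,d\tau\ \ge\ (1-C\delta')x_G^2-Cx_Gz_G,\qquad z_G=\|(M^\delta z)1_{A_G}\|_T .
\]
Hence $x_G\le(1+C\delta')\sqrt\lambda+Cz_G$. Since the candidates have $M_{jj}=1$, the triangle inequality also gives $x_G\le s_G$, where $s_G=\sum_{a\in G}E_a^{1/2}$. Thus
\[
x_G\le(1+C\delta')\min(\sqrt\lambda,s_G)+Cz_G .
\]
Because $2\alpha\le1$, we have $s_G^{2\alpha}\le\sum_{a\in G}E_a^\alpha$. By (\ref{ball}),
\[
\sum_G\min(\lambda,s_G^2)\le\lambda\sum_G\min\Bigl\{1,\sum_{a\in G}(E_a/\lambda)^\alpha\Bigr\}\le\lambda\bar K .
\]
Disjointness of the $A_G$, together with (\ref{counts}) and (\ref{long}), gives $\sum_Gz_G^2\le C\|z\|_T^2\le C\delta^{1-\alpha}R+o(R)$. Finally, distinct components have zero cross products under $M^\delta$, so
\begin{equation}\label{ordinary}
\Bigl\|\sum_{G\text{ ordinary}}\gamma_G^-\Bigr\|_M\le(1+C\delta')\Bigl(\sum_Gx_G^2\Bigr)^{1/2}\le(1+C\delta')(\lambda\bar K)^{1/2}+\{C\delta^{(1-\alpha)/2}+o(1)\}R^{1/2}.
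\end{equation}

Combining (\ref{counts}), (\ref{long}), (\ref{delay}), (\ref{except}) and (\ref{ordinary}),
\[
\|\gamma\|_M\le(\lambda\bar K)^{1/2}+C\bigl(\delta'+\delta^{(1-\alpha)/2}+\delta^{-\alpha/2}k_0^{-1/2}\bigr)R^{1/2}+o_p(R^{1/2}).
\]
Choosing $\delta$ small and then $k_0$ large proves the proposition. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{exact}.}

\noindent The first statement is Theorem \ref{lower}, which holds for every sequence of estimators. For the second, Gaussian errors satisfy the moment bound in A.3 with some fixed constant, which is all that the proof of Theorem \ref{upper} uses. The event in A.1 does not depend on $\beta$. Theorem \ref{upper} therefore applies to every sequence $\beta_T\in\Theta$, and hence uniformly over $\Theta$. By (\ref{tuning}), $r^{4r}dT^\alpha=o(\lambda K^*)$, and by hypothesis $r^{4r}dT^\alpha\le K\log p$. So $r^{4r}dT^\alpha\le C\lambda\bar K$, and the second term in Theorem \ref{upper} is absorbed into the first. Formula (\ref{perperiod}) follows from the definition of $K^*$. \qed

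\end{document}
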